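# Coexistence of localized and extended eigenvectors of the Laplacian on strongly heterogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**The randomly weighted Laplacian of a highly connected network has been predicted to have localized eigenvectors at eigenvalue zero when the variance $1/\gamma$ of the rescaled degrees exceeds two. We determine how much localization occurs there. We take the erased configuration model on $N$ nodes with negative binomial degrees and $\gamma<1/2$, and couplings with a regular density. The mean degree diverges, but no faster than a sufficiently small power of $N$, and eigenvectors are counted on average over the couplings. We prove that within $N^{-1/2}$ of zero, in units of a typical coupling, an explicit fraction $P_{\rm loc}<1$ of the eigenvectors concentrate on a single leaf. The others spread over at least of order $N^{1-\varepsilon}$ nodes. For Gaussian couplings $P_{\rm loc}<1/\zeta(3/2)\approx0.383$, and this constant is optimal. Among coupling laws with a given mean and variance, $P_{\rm loc}$ takes every value in $[0,1)$.**

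## 1 Introduction

Diffusion, vibrations and consensus dynamics on a network are governed by its Laplacian. The shape of an eigenvector decides whether the corresponding mode involves the whole network or only a few nodes. It is therefore natural to ask how far random degrees and random couplings can localize the eigenvectors when the mean degree $c$ is large.

Following work on adjacency matrices [2, 3], da Silva, Tapias, Sollich and Metz [1] solved the resolvent equations of the Laplacian for $c\to\infty$. Their solution depends on the couplings only through two moments. For random couplings and gamma-distributed rescaled degrees of variance $1/\gamma$, the spectral density diverges at zero when $\gamma\le1/2$. From an ansatz relating eigenvector amplitudes to the local density of states, they concluded that for $\gamma<1/2$ the eigenvectors at zero are localized, with multifractal exponents

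$$\tau(q)=\min\Big\{\frac{q}{\gamma+1/2}-1,\;0\Big\}.\tag{1}$$

They tested Eq. (1) on a fully connected Gaussian matrix that reproduces the spectral density. In that matrix the rescaled degrees reach down to $N^{-1/\gamma}$, whereas on a connected graph they are at least $1/c$. The behaviour of the eigenvectors on the network itself is thus a separate question.

Several works bear on it. For adjacency matrices, Tapias and Sollich [3] observed numerically that eigenvectors near zero put their weight on nodes of low degree. Baron and Rogers [4] used the cavity method to relate weak multifractality to the probability of small couplings. Coexistence of localized and extended states has been reported for unweighted Laplacians, where it comes with discrete eigenvalues [5], and for a tridiagonal ensemble [6]. Rigorous results cover Erdős–Rényi Laplacians of polynomially large degree [7], large adjacency eigenvalues of inhomogeneous graphs [8], the Anderson model on random regular graphs [9], and the bulk of Erdős–Rényi adjacency matrices of diverging degree [10]. We know of no rigorous result on the eigenvectors at the singularity found in [1].

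In this work we determine their localization properties for all $\gamma<1/2$, when $c$ diverges no faster than a small power of $N$ and the couplings have a regular density. Counting eigenvectors on average over the couplings, we find that localization is never complete. Eigenvectors concentrated on one leaf share the same spectral windows with eigenvectors spread over almost $N$ nodes, and we compute the proportions exactly. With Gaussian couplings more than $61\%$ are extended, however strong the degree fluctuations. The proportion depends on the whole coupling law, so the two-moment universality of the resolvent does not carry over to the eigenvectors.

The proof builds on spectral averaging [11–13], fractional moments [14], the resonant instability of real solutions of the cavity equation [15, 16], and a stepwise descent towards the real axis [17]. We add a Wegner estimate based on flows, which remains valid at eigenvalue zero. We also use an averaging identity that carries the descent almost to the level spacing, even when $c$ grows arbitrarily slowly.

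Section 2 defines the model and the observables. Section 3 states the main theorem, section 4 derives the localized fraction and the multifractal exponents, and section 5 concludes. The main theorem is proved in appendices A–C.

## 2 The network Laplacian and its eigenvector observables

Fix $0<\gamma<1/2$. Let $\kappa_1,\dots,\kappa_N$ be independent with density $\nu_\gamma(\kappa)=\gamma^\gamma\kappa^{\gamma-1}e^{-\gamma\kappa}/\Gamma(\gamma)$, and give node $i$ a Poisson number of half-edges with mean $c\kappa_i$. These numbers are negative binomial, with mean $c$ and variance $c+c^2/\gamma$. We condition their sum to be even, pair the half-edges uniformly, delete loops and merge parallel edges. This is the erased configuration model.

For fixed $k$ and $c\to\infty$, the negative binomial probability of $k$ is $(w_k+o(1))c^{-\gamma}$, where

$$w_k=\frac{\gamma^\gamma\,\Gamma(k+\gamma)}{\Gamma(\gamma)\,k!}.\tag{2}$$

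We write $k_i$ for the degree of node $i$, and call $i$ a leaf if $k_i=1$.

Each edge $e$ carries a coupling $J_e=J_0/c+J_1\xi_e/\sqrt c$, with $J_0\in\mathbb R$ and $J_1>0$ fixed. The $\xi_e$ are independent with density $p$. We assume that $p$ is *admissible*: it has mean zero, variance one and finite moments of all orders, and it is absolutely continuous with $\mathcal F=\int p'^2/p<\infty$. Then $(1+x^2)p(x)$ is continuous and bounded, because its derivative is integrable.

We measure eigenvalues in units of $J_1/\sqrt c$, so that the Laplacian is

$$L=\sum_eX_e\,b_eb_e^T,\qquad X_e=\xi_e+x_c,\qquad x_c=\frac{J_0}{J_1\sqrt c}.\tag{3}$$

Here $b_e=\mathbf e_i-\mathbf e_j$ for $e=(i,j)$. Every bounded window in these units collapses to the point $\lambda=0$ in the units of [1].

Let $\mathcal C$ be the largest component. We denote by $(\lambda_\mu,\psi_\mu)$ the normalized eigenpairs of $L$ on $\mathcal C$, omitting the constant eigenvector. The spectrum on $\mathcal C$ is almost surely simple, since its discriminant is a nonzero polynomial in the couplings. To see that it is nonzero, grow a spanning tree one leaf at a time, each with a sufficiently small positive coupling.

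Write $\langle\cdot\rangle$ for the average over the couplings on a fixed graph. For an interval $\Delta$ and a set $\mathcal A$ of eigenpairs, define

$$\mathcal N(\Delta)=\big\langle\#\{\mu:\lambda_\mu\in\Delta\}\big\rangle,\qquad P_\Delta(\mathcal A)=\frac{\big\langle\#\{\mu:\lambda_\mu\in\Delta,\ (\lambda_\mu,\psi_\mu)\in\mathcal A\}\big\rangle}{\mathcal N(\Delta)}.\tag{4}$$

Thus $P_\Delta$ is the distribution obtained by pooling the eigenvectors in $\Delta$ over many draws of the couplings.

A unit vector $\psi$ is **$\delta$-localized** if $\psi_i^2\ge1-\delta$ at some leaf $i$. It is **$(\alpha,\delta)$-extended** if the nodes with $\psi_i^2>N^{-\alpha}$ carry total weight at most $\delta$. In the second case, any set carrying weight $2\delta$ has at least $\delta N^\alpha$ nodes. Finally, we put $I_q=\sum_i|\psi_i|^{2q}$.

## 3 The high-connectivity limit of the eigenvector statistics

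Let $p^{*k}$ be the density of $\xi_1+\dots+\xi_k$, and set

$$\Phi=\sum_{k\ge1}w_k\,p^{*k}(0),\qquad P_{\rm loc}=\frac{w_1\,p(0)}{\Phi}.\tag{5}$$

The local central limit theorem gives $p^{*k}(0)\sim(2\pi k)^{-1/2}$, and $w_k$ is of order $k^{\gamma-1}$. Hence $0<\Phi<\infty$ and $P_{\rm loc}<1$.

**Theorem 1.** *Fix $\gamma\in(0,1/2)$, an admissible $p$, and $\varepsilon\in(0,1/2)$. There is $a_0>0$ such that the following holds when $N\to\infty$ and $c\to\infty$ with $c\le N^{a_0}$. Let $\delta\in(0,1/2)$, and let $\Delta=\Delta_N$ be deterministic intervals of positive length with $\sup_{\lambda\in\Delta}|\lambda|\to0$. All limits are in probability with respect to the graph.*

*(a) The mean number of eigenvalues satisfies $\mathcal N(\Delta)/(Nc^{-\gamma}|\Delta|)\to\Phi$.*

*(b) If $\Delta\subset[-N^{-1/2},N^{-1/2}]$, then*

$$P_\Delta(\delta\text{-localized})\to P_{\rm loc},\qquad P_\Delta\big((1-\varepsilon,\delta)\text{-extended}\big)\to1-P_{\rm loc}.$$

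*(c) If $|\lambda|\ge N^{-\theta}$ throughout $\Delta$, for a fixed $\theta$ with $0<2\theta<1-\varepsilon$, then*

$$P_\Delta\big((1-2\theta-\varepsilon,\delta)\text{-extended}\big)\to1.$$

The window may be narrower than the level spacing. The mean degree may diverge arbitrarily slowly, so the theorem covers the order of limits in which $N\to\infty$ precedes $c\to\infty$. In case (b), the inverse participation ratio $I_2$ tends to a Bernoulli variable with mean $P_{\rm loc}$. If $p(0)>0$ and $c=N^{o(1)}$, parts (b) and (c) place the edge of the coexistence region at $|\lambda|=N^{-1/2+o(1)}$.

The mechanism is as follows. The spectral weight near zero lies on nodes of bounded degree. A node of degree $k$ resonates when its $k$ couplings add up to $\lambda$, which happens with density $p^{*k}(\lambda)$.

For a leaf this forces its only coupling to be about $\lambda$, so the leaf is almost detached. For $k\ge2$ the couplings cancel while each remains of order one, and the node stays firmly attached. Its resonance then spreads, provided that the rest of the network supports extended states at that eigenvalue. Appendix B establishes this last point.

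## 4 Results for the localized fraction and the multifractal exponents

### 4.1 The localized fraction

**Theorem 2.** *Let $0<\gamma<1/2$.*

*(a) For Gaussian couplings,*

$$\frac1{P_{\rm loc}}=\sum_{k\ge1}k^{-3/2}\prod_{r=1}^{k-1}\Big(1+\frac\gamma r\Big).\tag{6}$$

*Thus $P_{\rm loc}$ is strictly decreasing in $\gamma$. Its supremum is $1/\zeta(3/2)$, approached as $\gamma\downarrow0$.*

*(b) For every admissible $p$, as $\gamma\uparrow1/2$,*

$$P_{\rm loc}=\Big(\frac{\pi\,p(0)}{\sqrt2}+o(1)\Big)\Big(\frac12-\gamma\Big).$$

*(c) For every $\gamma$, each number in $[0,1)$ equals $P_{\rm loc}$ for some symmetric admissible $p$.*

*Proof.* We have $w_k/w_1=k^{-1}\prod_{r<k}(1+\gamma/r)$. For the Gaussian, $p^{*k}(0)=p(0)/\sqrt k$, which gives (a).

Uniformly in $\gamma$, we have $w_k/w_1\sim k^{\gamma-1}/\Gamma(1+\gamma)$. Therefore $\Phi/w_1\sim[\sqrt{2\pi}\,\Gamma(3/2)(1/2-\gamma)]^{-1}$ as $\gamma\uparrow1/2$, which gives (b).

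For (c), note that $P_{\rm loc}$ is unchanged when $\xi$ is rescaled, so the variance can be normalized at the end. Let $\varphi_\sigma$ be the centred Gaussian density with standard deviation $\sigma$. The density $x^2\varphi_1(x)$ has finite $\mathcal F$ and gives $P_{\rm loc}=0$.

Next take $p=(1-t)\varphi_1+t\varphi_\sigma$ with $\sigma=t^{3/2}$ and $t\le1/2$. Then $p(0)\ge(2\pi t)^{-1/2}$. For $k\ge2$, with $Z$ binomial of parameters $(k,1-t)$,

$$p^{*k}(0)\le\frac{t^k}{\sigma\sqrt k}+\mathbb E\big[Z^{-1/2};Z\ge1\big]\le\frac C{\sqrt k},$$

uniformly in $t$. Hence $P_{\rm loc}\to1$ as $t\to0$.

Finally, interpolate linearly between the two densities. By convexity, $\mathcal F$ is bounded along the segment. Inequality (A.4) below, with $\omega=(1/k,\dots,1/k)$, gives $p^{*k}\le\frac12\sqrt{\mathcal F/k}$. The series (5) therefore converges uniformly along the segment, so $P_{\rm loc}$ is continuous there and takes all intermediate values. ∎

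The localized fraction thus grows continuously from zero as $\gamma$ drops below $1/2$. If $p(0)=0$, it vanishes for all $\gamma<1/2$.

### 4.2 Multifractal exponents

Reference [1] estimates $\tau(q)$ by averaging $\ln I_q$ over a fixed number of eigenvectors near zero. For $c=N^{o(1)}$, Theorem 1(a) shows that a window containing a fixed mean number of eigenvalues has length $N^{-1+o(1)}$.

**Theorem 3.** *In the setting of Theorem 1, let $c=N^{o(1)}$ and $\sup_\Delta|\lambda|\le N^{-1+o(1)}$. Fix $0<q<1$. The law of $-\ln I_q/\ln N$ under $P_\Delta$ converges weakly, in probability, to the law with mass $P_{\rm loc}$ at $\min\{2q-1,0\}$ and mass $1-P_{\rm loc}$ at $q-1$. Its mean converges to*

$$\tau_{\rm typ}(q)=P_{\rm loc}\min\{2q-1,0\}+(1-P_{\rm loc})(q-1).\tag{7}$$

*Proof.* We always have $1\le I_q\le N^{1-q}$, so convergence of the law implies convergence of the mean. A $(1-\varepsilon,\delta)$-extended vector has $I_q\ge(1-\delta)N^{(1-\varepsilon)(1-q)}$. Since $\varepsilon$ is now arbitrary, this gives the mass at $q-1$.

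Appendix C.2 shows that, with $P_\Delta$-probability tending to $P_{\rm loc}$, some leaf $i$ satisfies

$$\sum_{l\ne i}\psi_l^2\le\frac2N+N\lambda^2\le N^{-1+o(1)}.$$

By concavity, such a vector has $I_q\le1+N^{1-2q+o(1)}$. This settles $q\ge1/2$.

For $q<1/2$, orthogonality to the constant vector gives $\sum_{l\ne i}|\psi_l|\ge|\psi_i|\to1$. Hölder's inequality then yields

$$I_q\ge\Big(\sum_{l\ne i}|\psi_l|\Big)^{2-2q}\Big(\sum_{l\ne i}\psi_l^2\Big)^{-(1-2q)}\ge N^{1-2q-o(1)}.\qquad∎$$

Neither family of eigenvectors follows Eq. (1). Nor does their average: Eq. (7) is negative for all $q<1$, while Eq. (1) vanishes for $q\ge\gamma+1/2$. In this range of $q$, degree fluctuations change only the proportions of the two families.

## 5 Summary and conclusions

For $\gamma<1/2$, regular coupling densities and a mean degree diverging no faster than a small power of $N$, the singularity of the spectral density is never accompanied by complete localization on the network. Averaged over the couplings, the localized fraction near zero is given by Eq. (5), and it is due entirely to weakly attached leaves. It is below $1/\zeta(3/2)$ for Gaussian couplings, and two moments of the couplings do not determine it.

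We have not treated $\gamma\ge1/2$, discrete couplings, mean degrees as large as $\sqrt N$, or the fully connected matrix used for the numerics in [1]. The exponents of the extended states for $q>1$ remain open, and these states may be weakly multifractal. It would also be interesting to show that the proportions hold for a single draw of the couplings, and to find the level statistics of the mixture.

## A Upper bounds on the local density of states

In the appendices, $\mathbb P$ and $\mathbb E$ refer to both the graph and the couplings. The abbreviation w.h.p. means with probability tending to one, uniformly in the prescribed nodes and spectral parameters. Constants $C$ depend only on $\gamma,p,J_0,J_1$.

The symbol $\Lambda$ denotes a fixed power of $c\ln N$, which may change from line to line. We choose $a_0$ so small that each $\Lambda$ is negligible compared with the finitely many positive powers of $N$ that occur.

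### A.1 Reduction to independent edges

Put $d_i=c\kappa_i$ and $\pi_i=\kappa_i/\sum_l\kappa_l$. Given the $\kappa_i$ and the number $2m$ of half-edges, the multigraph before erasure consists of $m$ edges whose endpoints are independent with law $(\pi_l)$.

Suppose instead that $m$ is Poisson with mean $\bar m=\frac12\sum_ld_l$. Distinct pairs $(i,j)$ are then joined by independent Poisson numbers of edges, with means $d_i\pi_j$. This is the Norros–Reittu graph [18].

An even total has probability at least $1/2$. By Stirling's bounds, the density of our model with respect to this one is therefore at most

$$\frac{2\,{\rm Poi}_{2\bar m}(2m)}{{\rm Poi}_{\bar m}(m)}=2\cdot4^m\binom{2m}m^{-1}{\rm Poi}_{\bar m}(m)\le2.$$

So it suffices to prove Theorem 1 for the erased Norros–Reittu graph.

W.h.p. we have $N/2\le\sum_l\kappa_l\le2N$ and $\max_l\kappa_l\le\ln^2N$, and the empirical distribution function of the $\kappa_l$ is uniformly within $N^{-1/3}$ of that of $\nu_\gamma$. We fix such weights from now on.

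For a function whose size and variation on $[0,\ln^2N]$ are at most $\Lambda$, the average over nodes then equals the integral against $\nu_\gamma$ on that range, up to $\Lambda N^{-1/3}$. For fixed $F\ge0$ of bounded variation we have

$$\max_l\pi_l\le\frac\Lambda N,\qquad\sum_l\frac{\pi_l}{d_l}\le\frac2c,\qquad\limsup\frac{\sum_lF(d_l)}{Nc^{-\gamma}}\le C\int_0^\infty F(x)x^{\gamma-1}dx.\tag{A.1}$$

A given node meets a loop or parallel edges with probability at most $\Lambda/N$. Hence the number $N_k$ of nodes of degree $k$ has mean $(w_k+o(1))Nc^{-\gamma}$. One edge changes $N_k$ by at most two, so its variance is $O(Nc)$ by the Efron–Stein inequality. Thus

$$N_k/(Nc^{-\gamma})\to w_k\quad\text{in probability.}\tag{A.2}$$

### A.2 A Wegner estimate from flows

On a connected graph, let $\nabla x=(b_e^Tx)_e$. For a real vector $v$ with zero sum, define

$$W(v)=\sup_x\frac{(v^Tx)^2}{\|\nabla x\|_4^2}.$$

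The function $W^{1/2}$ is a norm, and it can only decrease when the graph is enlarged.

**Lemma A.1.** *On any connected graph, for every interval $\Delta$, every $u>0$ and every $z\ne0$ with ${\rm Im}\,z\ge0$,*

$$\Big\langle\sum_{\lambda_\mu\in\Delta}(v^T\psi_\mu)^2\Big\rangle\le CW(v)|\Delta|,\qquad\Big\langle\mathbf 1\big\{|v^T(L-z)^{-1}v|>u\big\}\Big\rangle\le\frac{CW(v)}u.\tag{A.3}$$

*Proof.* Let $U\ge0$ be a function of the couplings with $\int U(X+t\omega)\,dt\le1$ for all $X$. On almost every line in direction $\omega$, the joint density $P$ of the couplings is bounded by $\frac12\int|\partial_tP|\,dt$. Integrating over these lines gives

$$\langle U\rangle\le\tfrac12\Big\langle\Big|\sum_e\omega_e\frac{p'(\xi_e)}{p(\xi_e)}\Big|\Big\rangle\le\tfrac12\sqrt{\mathcal F}\,\|\omega\|_2.\tag{A.4}$$

By duality, $v=\sum_ef_eb_e$ for a flow $f$ with $\|f\|_{4/3}^2=W(v)$. Put $\omega_e=W(v)^{2/3}|f_e|^{2/3}$ and $A=\sum_e\omega_eb_eb_e^T$. Then $\|\omega\|_2=W(v)$, and Cauchy–Schwarz gives $|v^Tx|^2\le x^*Ax$.

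For ${\rm Im}\,z>0$ and ${\rm Im}\,t\ge0$, let $x=(L-tA-z)^{-1}v$ and $F(t)=v^Tx$. Then

$${\rm Im}\,F(t)\ge({\rm Im}\,t)\,x^*Ax\ge({\rm Im}\,t)\,|F(t)|^2.$$

So $F$ is the Stieltjes transform of a positive measure of mass at most one. Consequently $\int_{\mathbb R}{\rm Im}\,F\,dt\le\pi$. By the weak-type inequality for such transforms [19], the set $\{t\in\mathbb R:|F(t)|>u\}$ has measure at most $C/u$.

Apply (A.4) to both facts. The first gives $\langle{\rm Im}\,v^T(L-z)^{-1}v\rangle\le CW(v)$, and Stieltjes inversion yields the first bound. The second gives the other bound for ${\rm Im}\,z>0$.

A fixed real $z\ne0$ is almost surely not an eigenvalue, since the polynomial $\det(L-z)$ is nonzero at $X=0$. Fatou's lemma covers this case. ∎

### A.3 Flows in the random graph

**Lemma A.2.** *Consider the graph with at most two prescribed nodes deleted. On an event $\Omega$ of probability $1-o(1)$, it contains a connected set $H$ with $|H|\ge N/C$ and the following property. Let $\mathcal C$ be the component of $H$, and put $h=\mathbf 1_H/|H|$ and $W_i=W(\mathbf e_i-h)$. Then*

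$$\mathbb P(\Omega,\ i\notin\mathcal C)\le e^{-d_i/C},\qquad\mathbb E\big[W_i^2;\ \Omega,\ i\in\mathcal C\big]\le\frac C{1+d_i}.\tag{A.5}$$

*Proof.* Split the Poisson edges into two independent halves. The number of nodes with $\kappa_i\in[1,2]$ is $n_0\ge N/C$. On these nodes the first half dominates the Erdős–Rényi graph $G(n_0,2/n_0)$.

By Krivelevich [20, Corollary 1], the latter contains w.h.p. a subgraph of bounded degree on at least $n_0/C$ nodes, in which every set $U$ of at most half the nodes has at least $|U|/C$ outside neighbours. Let $\Omega$ be the event that the first half contains such a subgraph, and choose its node set $H$ using the first half only.

Expansion gives $\|F\|_{\ell^1(H)}\le C\|\nabla F\|_1$ on this subgraph, for every $F$ with median zero. Following Matoušek [21], take $F=x|x|^3$ with $x$ of median zero, and apply Hölder's inequality. Replacing the median by the mean costs a factor of two, so

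$$\|x-h^Tx\|_{\ell^4(H)}\le C\|\nabla x\|_4.\tag{A.6}$$

Let $r_i$ be the number of neighbours of $i$ in $H$ in the second half. By (A.6) and the triangle inequality, $r_i^{1/4}|x_i-h^Tx|\le C\|\nabla x\|_4$. Hence $W_i^2\le C/r_i$ when $r_i\ge1$.

Given the first half, $r_i$ is a sum of independent indicators with total mean at least $d_i/C$. Therefore $\mathbb P(r_i=0)\le e^{-d_i/C}$ and $\mathbb E(1+r_i)^{-1}\le C/(1+d_i)$. This proves the first bound, and the second on the event $r_i\ge1$.

If $i$ is at distance $\ell$ from $H$, Hölder's inequality along a shortest path gives $W_i\le C(1+\ell)^{3/2}$. This handles the case $r_i=0$, $\ell\le1$.

If $\ell\ge2$, there is a path $i=i_0,\dots,i_{\ell-1}$ outside $H$ whose first $\ell-1$ nodes have $r=0$. The variables $r_l$, $l\notin H$, are independent given the first half and all edges avoiding $H$. A union bound shows that distance $\ell$ has probability at most

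$$d_ie^{-d_i/C}\Big(\sum_l\pi_ld_le^{-d_l/C}\Big)^{\ell-2}\le d_ie^{-d_i/C}(C/c)^{\ell-2},$$

by (A.1). Summing against $(1+\ell)^3$ completes the proof. ∎

By (A.1) and (A.5), $n=|\mathcal C|$ satisfies $n/N\to1$ in probability. So $\mathcal C$ is w.h.p. the largest component.

Put $v_i=\mathbf e_i-\mathbf 1_{\mathcal C}/n$, so that $\psi_{\mu,i}=v_i^T\psi_\mu$. The triangle inequality gives

$$W(v_i)^{1/2}\le W_i^{1/2}+\frac1n\sum_{l\in\mathcal C}W_l^{1/2}.$$

Choose $\sigma$ with $\gamma/2<\sigma<\min\{\gamma,1/4\}$. The node average of $(1+d_l)^{-1/4}$ is $O(c^{-\sigma})$, because $\kappa^{-\sigma}$ is integrable against $\nu_\gamma$. By (A.5), we conclude that w.h.p.

$$W(v_i)\le2W_i+o(c^{-\gamma})\quad\text{for all }i\in\mathcal C.\tag{A.7}$$

In particular, an independent node $j$ with law $(\pi_l)$ lies w.h.p. in $\mathcal C$, and

$$W(v_j)\to0,\qquad\frac1N\sum_{l\in\mathcal C}W(v_l)\to0\quad\text{in probability.}\tag{A.8}$$

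## B A lower bound on the resolvent near the real axis

In this appendix $L$ acts on all components, and one prescribed node may have been deleted from the graph. We write $G=(L-z)^{-1}$, where

$$z=\lambda+\mathrm i\eta,\qquad|\lambda|\le1,\qquad\eta_*:=N^{-1+\varepsilon/2}\le\eta\le1.$$

We measure imaginary parts with the bounded Lipschitz function

$$\phi(g)=\frac{{\rm Im}\,g}{1+|g|^2},$$

which satisfies $\phi(-1/g)=\phi(g)$.

### B.1 The cavity equation at finite size

Fix a node $m$. Let $M$ be the Laplacian of the graph without $m$, and put $g_l=(M-z)^{-1}_{ll}$. Before erasure, the edges from $m$ to other nodes form a Poisson process of pairs $(j_a,X_a)$, $a=1,\dots,k$. It is independent of $M$ and has on average $d_m\pi_l$ points at node $l$. Define

$$T_a=\big(X_a^{-1}+g_{j_a}\big)^{-1},\qquad S=\sum_aT_a.$$

Set $s=9/10$. For any fixed $g$ in the upper half-plane, $T=(X^{-1}+g)^{-1}$ satisfies

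$$\mathbb P(|T|>u)\le\frac Cu,\qquad-{\rm Im}\,T\ge\frac{X^2}{1+X^2}\,\phi(g),\qquad\mathbb E|T-\xi|^s\le C\min\{|g|,1\}^s+Cc^{-s/2}.\tag{B.1}$$

The first bound holds because $1/X$ has a bounded density. The second follows from $|X^{-1}+g|^2\le(1+X^{-2})(1+|g|^2)$. For the third, use $T-X=-gXT$ and Hölder's inequality when $|g|\le1$, and $\mathbb E|T|^s\le C$ otherwise.

The next lemma is a quantitative form of the Laplacian cavity equation [1, 22].

**Lemma B.1.** *For every $m$ and $M$,*

$$\mathbb E\big[\,|\phi(G_{mm})-\phi(z-S)|\ \big|\ M\big]\le\Lambda N^{-\varepsilon/18}.$$

*Proof.* Let $u=(N\eta)^{1/9}\ge N^{\varepsilon/18}$. Except with probability $\Lambda/u$, the $j_a$ are distinct, $k\le u$, and all $|T_a|\le u$. We work on this event.

Let $R$ be the block of $(M-z)^{-1}$ on the $j_a$, and let $R'$ be its off-diagonal part. Regard $X$ and $T$ as diagonal matrices. For $x=G\mathbf e_m$, the currents $f_a=X_a(x_m-x_{j_a})$ obey $x_{j_a}=(Rf)_a$ and $\sum_af_a-zx_m=1$. Hence

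$$G_{mm}=\frac1{\tilde S-z},\qquad\tilde S=\mathbf 1^T(X^{-1}+R)^{-1}\mathbf 1=\mathbf 1^T(1+TR')^{-1}T\mathbf 1.$$

The Ward identity reads $\sum_l|(M-z)^{-1}_{jl}|^2={\rm Im}\,g_j/\eta$. The average of $|T_aR'_{aa'}|^2$ over $j_{a'}$ is therefore at most

$$\frac{\Lambda|T_a|^2\,{\rm Im}\,g_{j_a}}{N\eta}=\frac{\Lambda|{\rm Im}\,T_a|}{N\eta}.$$

So the mean of $\|TR'\|^2$ on our event is at most $\Lambda u^3/(N\eta)=\Lambda u^{-6}$.

If $\|TR'\|\le1/2$, then $|\tilde S-S|\le2u^2\|TR'\|$. Since $\phi$ is bounded and Lipschitz, the difference in the lemma is at most $Cu^2\|TR'\|$ in all cases. Its mean is at most $\Lambda/u$. ∎

### B.2 Amplification by resonances

Let $D=c^{4/5}$ and $B=\{l:D\le d_l\le2D\}$. The mass $\pi(B)=\sum_{l\in B}\pi_l$ is of order $c^{-(1+\gamma)/5}$, so

$$\pi(B)\sqrt D\ge c^{1/10}/C.\tag{B.2}$$

We follow the quantities

$$y=\sum_{l\in B}\pi_l\,\phi(G_{ll}),\qquad y_m=\sum_{l\in B\setminus\{m\}}\pi_l\,\phi(g_l).$$

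Let $\mathcal E_m$ be the event that $\sum_l\pi_l\min\{|g_l|,1\}^s\le c^{-s/2}\ln c$. It depends only on $M$, and it holds w.h.p. To see this, apply Lemma A.2 to the graph without $m$. For $l$ in the component of $H$ and $v=\mathbf e_l-h$, the Ward identity and Cauchy–Schwarz give

$$|g_l|\le2|v^T(M-z)^{-1}v|+\frac C{N\eta}.$$

By (A.3) and (A.5),

$$\mathbb E\big[\min\{|g_l|,1\}^s;\Omega\big]\le Cd_l^{-s/2}+C(N\eta)^{-s}.$$

By Jensen's inequality and (A.1), the sum of these bounds against $\pi_l$ is $O(c^{-s/2})$. Markov's inequality proves the claim.

**Lemma B.2.** *For $m\in B$ and large $c$, on $\mathcal E_m$,*

$$\mathbb E[\phi(z-S)\mid M]\ge\frac{\min\{Dy_m,1\}}{C\sqrt D}.$$

*Proof.* We condition on $M$ throughout. Since $|z-S+\mathrm i|^2\ge1+|z-S|^2$,

$$\phi(z-S)\ge\tfrac12\min\{-{\rm Im}\,S,1\}\ {\rm Im}\frac1{S-z-\mathrm i}.\tag{B.3}$$

By (B.1), there is $C_0\ge1$ such that, for every $g$, we have both $|T|\le C_0$ and $-{\rm Im}\,T\ge\phi(g)/C_0$ with probability at least $1/2$. We can therefore mark the points of the Poisson process independently so that:

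- only points with $|T_a|\le C_0$ are marked;
- each point is marked with probability at most $-{\rm Im}\,T_a$;
- the mean number of marks is $\vartheta=\min\{Dy_m,1\}/(2C_0)$.

Given the points, the probability of exactly one mark is at most $\min\{-{\rm Im}\,S,1\}$. Marked and unmarked points form independent Poisson processes. If $S'$ is the sum over unmarked points, (B.3) gives

$$\mathbb E\,\phi(z-S)\ge\tfrac12\vartheta e^{-\vartheta}\inf_{z'}\ \mathbb E\,{\rm Im}\frac1{S'-z'},$$

where $z'$ ranges over ${\rm Im}\,z'\ge1$, $|z'|\le C_0+3$.

It remains to bound the infimum below by $1/(C\sqrt D)$. Write

$$\mathbb E\,{\rm Im}\frac1{S'-z'}={\rm Re}\int_0^\infty e^{\mathrm itz'}e^{\Psi(t)}dt,\qquad e^{\Psi(t)}=\mathbb E\,e^{-\mathrm itS'}.$$

As ${\rm Im}\,T\le0$, we have $|e^{-\mathrm itT}-e^{-\mathrm it\xi}|\le2t^s|T-\xi|^s$. The exponential formula for Poisson sums, (B.1) and $\mathcal E_m$ give

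$$\Psi(t)=d\,\big(\mathbb Ee^{-\mathrm it\xi}-1\big)+O\big(Dc^{-s/2}t^s\ln c\big)+O(\min\{t,1\}).$$

Here $d\in[D/2,2D]$ is the mean number of points, and the last term accounts for the marked ones. The middle term is $o(1)(Dt^2)^{s/2}$, because $D^{1-s/2}c^{-s/2}=c^{-1/100}$.

It follows that $\Psi(t/\sqrt d)\to-t^2/2$ locally uniformly. Since $\xi$ has a density, $1-\mathbb E\cos t\xi\ge\min\{t^2,1\}/C$. Hence

$${\rm Re}\,\Psi(t)\le C-D\min\{t^2,1\}/C\qquad\text{for }0\le t\le\ln D.$$

By dominated convergence, the integral over $[0,1]$ is $(1+o(1))\sqrt{\pi/(2d)}$. The range $[1,\ln D]$ contributes $O(e^{-D/C})$. The rest contributes at most $1/D$, since $|e^{\Psi}|\le1$ and ${\rm Im}\,z'\ge1$. ∎

### B.3 Descent towards the real axis

**Proposition B.3.** *Fix $k$, and let $j_1,\dots,j_k$ be independent nodes with law $(\pi_l)$. For each $0<|\lambda|\le1$, w.h.p.*

$$\Big\|(L-\lambda)^{-1}\sum_af_a\mathbf e_{j_a}\Big\|^2\ge N^{1-3\varepsilon/4}\,|f|^2\qquad\text{for all }f\in\mathbb R^k.$$

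*Proof.* Put $y_-=N^{-\varepsilon/40}$ and $y_+=(\ln c)/D$.

*Step 1: for each $z$, w.h.p. $y\notin[y_-,y_+]$.* The matrix $L-(M\oplus0)$ has rank at most $k_m$. The two resolvents thus differ by at most $2k_m/\eta$ in trace norm, and

$$|y-y_m|\le\frac{\Lambda(1+k_m)}{N\eta}.$$

Given $M$, we therefore have $|y-y_m|\le y_-/4$ except with probability $\Lambda N^{-\varepsilon/18}$.

Let $F_m=\mathcal E_m\cap\{y_-/2\le y_m\le2y_+\}$. On $F_m$, the bound $|y-y_m|\le y_-/4$ implies $y\le2y_m$. The definition of $y$, together with Lemmas B.1 and B.2, gives

$$\begin{aligned}1=\sum_{m\in B}\pi_m\,\mathbb E\frac{\phi(G_{mm})}y&\ge\sum_{m\in B}\pi_m\,\mathbb E\Big[\frac{\mathbf 1_{F_m}}{2y_m}\Big(\frac{\min\{Dy_m,1\}}{C\sqrt D}-\Lambda N^{-\varepsilon/18}\Big)\Big]\\&\ge\frac{\sqrt D}{C\ln c}\sum_{m\in B}\pi_m\,\mathbb P(F_m).\end{aligned}$$

By (B.2), some $m\in B$ has $\mathbb P(F_m)\le Cc^{-1/10}\ln c$. Since $\mathbb P(y_-\le y\le y_+)\le\mathbb P(F_m)+o(1)$, the claim follows.

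*Step 2: w.h.p. $y>y_+$ at $\eta=\eta_*$.* At $\eta=1$ we have

$$2\phi(G_{mm})\ge\|G\mathbf e_m\|^2\ge\|(L-z)\mathbf e_m\|^{-2}.$$

For $m\in B$, also $\mathbb E\|(L-z)\mathbf e_m\|^2\le CD^2$. Jensen's inequality gives $\mathbb E[1/y]\le CD^2/\pi(B)\le Cc^2$. Thus $y\ge y_-$ w.h.p., and Step 1 improves this to $y>y_+$.

The quantity $1/(2\phi(g))$ is the hyperbolic cosine of the hyperbolic distance from $g$ to $\mathrm i$. By the Schwarz–Pick lemma, dividing $\eta$ by $t\ge1$ therefore divides $y$ by at most $t$.

If $t\le N^{\varepsilon/80}$, a value above $y_+$ stays above $y_-$. Step 1 then shows that w.h.p. it is still above $y_+$. After at most $\lceil80/\varepsilon\rceil$ such steps we reach $\eta_*$.

*Step 3: single entries.* Take $\eta=\eta_*$. The nodes with $D\le d_m\le c^2$ have $\pi$-mass tending to one. For such a node, $y_m\ge y_+/2$ w.h.p.

Given such an $M$, the Poisson sum $\sum_aX_a^2(1+X_a^2)^{-1}\phi(g_{j_a})$ has mean at least $(\ln c)/C$, and its variance is at most its mean. By (B.1), $-{\rm Im}\,S\ge1$ w.h.p.

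W.h.p. the number of terms in $S$ and all $|T_a|$ are at most $c^{5/2}$, so $|S|\le c^5$. Lemma B.1 now gives $\phi(G_{mm})\ge c^{-11}$ w.h.p. In particular,

$$c^{-11}\le{\rm Im}\,G_{mm}\le c^{11}.$$

Let $R$ now be the block of $G$ on the $k$ nodes of the proposition. The last display applies to its diagonal. By the Ward identity, its off-diagonal entries are w.h.p. at most $\Lambda N^{-\varepsilon/4}$. Hence ${\rm Im}\,R\ge c^{-12}$ as a matrix. By the spectral theorem,

$$\Big\|(L-\lambda)^{-1}\sum_af_a\mathbf e_{j_a}\Big\|^2\ge\frac{f^T({\rm Im}\,R)f}{\eta_*}\ge c^{-12}N^{1-\varepsilon/2}|f|^2.$$

This implies the claim when $a_0$ is small. ∎

## C Proof of Theorem 1

Fix $\beta\in(0,1/4)$. Given an eigenpair $(\lambda,\psi)$, call a node $i\in\mathcal C$ *regular* if

$$\begin{aligned}\psi_i^2&\le N^{-1+\varepsilon}&&\text{when }k_i\ge2,\\1-\frac2N-\beta N\lambda^2\le\psi_i^2&\le N^{-1+\varepsilon}\lambda^{-2}&&\text{when }k_i=1.\end{aligned}\tag{C.1}$$

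Define the averaged local density of states

$$\rho_i=\frac1{|\Delta|}\Big\langle\sum_{\lambda_\mu\in\Delta}\psi_{\mu,i}^2\Big\rangle.$$

Let $\rho_i^{\rm irr}$ be the same expression, restricted to the eigenpairs for which $i$ is not regular. Both quantities depend only on the graph.

### C.1 A node of fixed degree

Fix $\beta'>0$. Call a node $i$ of degree $k\ge1$ *good* if $i\in\mathcal C$ and $|\rho_i-p^{*k}(0)|+\rho_i^{\rm irr}\le\beta'$.

**Proposition C.1.** *For fixed $k\ge1$, uniformly in $i$,*

$$\mathbb P(k_i=k,\ i\text{ is not good})\le o(1)\,\mathbb P(k_i=k)+\Lambda/N.$$

*Proof.* Parallel edges at $i$ have probability at most $\Lambda/N$. We may thus condition on $k$ Poisson edges from $i$ to other nodes, and show that $i$ is good w.h.p.

Let $M$ be the Laplacian of the graph without $i$, restricted to its largest component $\mathcal C'$. Put $n'=|\mathcal C'|$ and $v_j=\mathbf e_j-\mathbf 1_{\mathcal C'}/n'$. The neighbours $j_1,\dots,j_k$ are independent of $M$. W.h.p. they are distinct and lie in $\mathcal C'$, and $n'>N/2$. Then $\mathcal C=\mathcal C'\cup\{i\}$. Equation (A.8) applies to $\mathcal C'$.

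*Step 1: passing to one edge.* Every $\psi_\mu$ sums to zero, so

$$(1+1/n')\,\psi_{\mu,i}=(\psi_{\mu,i}-\psi_{\mu,j_1})+v_{j_1}^T\psi_\mu.$$

Let $\tilde\rho$ and $\tilde\rho^{\,\rm irr}$ be defined with the weight $(\psi_{\mu,i}-\psi_{\mu,j_1})^2$ in place of $\psi_{\mu,i}^2$. By Minkowski's inequality and (A.3),

$$\big|(1+1/n')\sqrt{\rho_i}-\sqrt{\tilde\rho}\,\big|\le CW(v_{j_1})^{1/2}\to0$$

in probability. The same holds for the irregular parts, so it suffices to study $\tilde\rho$ and $\tilde\rho^{\,\rm irr}$.

Fix all couplings except $X_1$, the coupling on $(i,j_1)$. Along each eigenvalue branch, $d\lambda_\mu/dX_1=(\psi_{\mu,i}-\psi_{\mu,j_1})^2$. Moreover, $\det(L-\lambda)$ is affine in $X_1$. So, for all but finitely many $\lambda$, at most one value $X_1=X^*(\lambda)$ makes $\lambda$ an eigenvalue, and that eigenvalue is simple.

Changing variables from $X_1$ to $\lambda$ gives

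$$\tilde\rho=\frac1{|\Delta|}\int_\Delta\big\langle p(X^*(\lambda)-x_c)\big\rangle\,d\lambda,\tag{C.2}$$

with integrand zero if no such value exists. For $\tilde\rho^{\,\rm irr}$, one inserts the indicator that $i$ is irregular for the eigenvector at $X_1=X^*(\lambda)$.

Recall that $p$ is bounded and continuous, and note that $\mathbb E\,p(-\xi_2-\dots-\xi_k)=p^{*k}(0)$. It is therefore enough to prove two statements, uniformly in $\lambda\in\Delta\setminus\{0\}$:

1. $X^*(\lambda)+\xi_2+\dots+\xi_k\to0$ in probability.
2. W.h.p. $i$ is regular for the corresponding eigenvector.

*Step 2: the resonance condition.* Put $Q_{aa'}=v_{j_a}^T(M-\lambda)^{-1}v_{j_{a'}}$. By (A.3), (A.8) and polarization, $Q\to0$ in probability.

For currents $f\in\mathbb R^k$ with $\sum_af_a=\lambda$, define a vector $x$ by $x_i=1$ and

$$x|_{\mathcal C'}=(M-\lambda)^{-1}\sum_af_a\mathbf e_{j_a}=\sum_af_a(M-\lambda)^{-1}v_{j_a}-\frac{\mathbf 1_{\mathcal C'}}{n'}.\tag{C.3}$$

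Then $x_{j_a}=(Qf)_a-1/n'$. We have $Lx=\lambda x$ provided that $f_a=X_a(1-x_{j_a})$ for every $a$.

The equations with $a\ge2$, together with $\sum_af_a=\lambda$, form a linear system for $f$. If $Q$ and $1/n'$ are set to zero, its unique solution is $f_a=X_a$ for $a\ge2$ and $f_1=\lambda-\sum_{a\ge2}X_a$. Since the $X_a$ are tight, the true system has w.h.p. a solution within $o(1)$ of this one.

The remaining equation gives $X^*=f_1/(1-x_{j_1})$. As $\lambda$ and $x_c$ tend to zero, statement 1 follows.

*Step 3: the weight at $i$.* The normalized eigenvector has $\psi_i^2=\|x\|^{-2}$. Proposition B.3, applied to the graph without $i$, gives w.h.p.

$$\psi_i^2\le N^{-1+3\varepsilon/4}|f|^{-2}.$$

If $k\ge2$, then $f_2-\xi_2\to0$ in probability, so $|f|\ge N^{-\varepsilon/8}$ w.h.p. If $k=1$, then $f=\lambda$. This proves both upper bounds in (C.1).

For $k=1$, Eq. (C.3) also gives

$$1-\psi_i^2\le\frac1{n'}+\lambda^2\|(M-\lambda)^{-1}v_{j_1}\|^2.$$

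Sum the first bound of (A.3) over the nodes of $\mathcal C'$. Given the graph, the probability that $M$ has a nonzero eigenvalue within $1/N$ of $\lambda$ is then at most $CN^{-1}\sum_lW(v_l)$. This tends to zero by (A.8).

By (A.3) again, the eigenvalues farther from $\lambda$ contribute on average at most $CNW(v_{j_1})$ to $\|(M-\lambda)^{-1}v_{j_1}\|^2$. The constant eigenvector does not contribute. By (A.8), this squared norm is w.h.p. at most $\beta N$, which completes statement 2. ∎

### C.2 Summation over the nodes

Fix $K$, and let $\mathcal B_i$ be the event that $i\in\mathcal C$ and that either $k_i>K$ or $i$ is not good. By Markov's inequality and Proposition C.1,

$$\mathbb P(\mathcal B_i)\le\min\{1,d_i/K\}+o(1).$$

By (A.3) and (A.7), w.h.p. $\rho_i\le CW_i+o(c^{-\gamma})$ for all $i\in\mathcal C$. Cauchy–Schwarz, (A.5) and (A.1) give

$$\limsup\frac{\sum_i\mathbb E[W_i;\Omega,\mathcal B_i]}{Nc^{-\gamma}}\le C\int_0^\infty\frac{x^{\gamma-1}}{\sqrt{1+x}}\min\{1,x/K\}^{1/2}dx\le CK^{\gamma-1/2}.$$

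Since $\gamma<1/2$, the contribution of these nodes vanishes as $K\to\infty$.

For $k\le K$, Eq. (A.2) and Proposition C.1 show that there are $(w_k+o(1))Nc^{-\gamma}$ good nodes of degree $k$, w.h.p. Letting $N\to\infty$, then $\beta'\to0$, and then $K\to\infty$, we obtain in probability

$$\frac{\sum_{i\in\mathcal C}\rho_i}{Nc^{-\gamma}}\to\Phi,\qquad\frac{\sum_{i\in\mathcal C:\,k_i=1}\rho_i}{Nc^{-\gamma}}\to w_1p(0),\qquad\frac{\sum_{i\in\mathcal C}\rho_i^{\rm irr}}{Nc^{-\gamma}}\to0.$$

The first limit is part (a), because $\mathcal N(\Delta)=|\Delta|\sum_i\rho_i$. The others say that, under $P_\Delta$, the mean weight on leaves tends to $P_{\rm loc}$ and the mean weight on irregular nodes tends to zero.

In case (c), every regular node has $\psi_i^2\le N^{-1+\varepsilon+2\theta}$. Markov's inequality proves (c).

In case (b), take $\beta\le\delta/2$. For large $N$, a regular leaf has weight at least $1-2\beta$, so an eigenvector has at most one. Let $\mathcal A$ be the set of eigenpairs that have one. The mean weight on regular leaves tends to $P_{\rm loc}$, so

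$$P_{\rm loc}-o(1)\le P_\Delta(\mathcal A)\le\frac{P_{\rm loc}}{1-2\beta}+o(1).$$

Every eigenvector in $\mathcal A$ is $\delta$-localized. Outside $\mathcal A$, every node with $\psi_i^2>N^{-1+\varepsilon}$ is irregular. Such eigenvectors are therefore $(1-\varepsilon,\delta)$-extended, except on a set of vanishing $P_\Delta$-probability. The two properties exclude each other, and letting $\beta\to0$ proves (b).

It also follows that $P_\Delta(\mathcal A)\to P_{\rm loc}$. On $\mathcal A$, Eq. (C.1) gives $1-\psi_i^2\le2/N+N\lambda^2$ at the regular leaf, which is the bound used in Theorem 3. ∎
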